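# The Exact Price of Adaptivity in Gaussian Data Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A data set that answers one question with mean squared error $\sigma^2$ answers any number of pre-specified questions equally well. We determine how much is lost when each question may depend on the earlier answers. In the Gaussian model of adaptive data analysis, the minimax squared error, averaged over $k$ adaptive queries, is $(\ln k\pm O(\ln\ln k))\,\sigma^2$. Independent noise addition gives order $\sqrt k\,\sigma^2$. The optimal mechanism instead adds correlated Gaussian noise, obtained from an online experiment design that rations the information in the sample. The lower bound holds for every mechanism and rests on an exact formula for the posterior under a nested-subspace attack. Both bounds extend to statistical queries on arbitrary distributions once the sample size is polynomial in $k$.

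## 1 Introduction

Data are rarely analyzed according to a plan fixed in advance. An analyst reads one estimate, chooses the next question accordingly, and may end up asking about the very direction in which the sample is misleading. The standard protections are to reserve new data for each question or to perturb each answer independently. For $k$ questions, they inflate the squared error by factors of order $k$ and $\sqrt k$. The known attacks on general mechanisms identify individual records, and they lose their force when the sample is much larger than $k$. This leaves three questions about the large-sample regime.

> *Q1. By what factor must adaptivity inflate the mean squared error?*
>
> *Q2. How should a mechanism spend the information in its sample without knowing the future queries?*
>
> *Q3. Do the answers depend on the data being Gaussian?*

We show that the factor in Q1 is $\ln k$, with leading constant one. For Q2, we treat the Fisher information of the sample as a matrix-valued budget. The mechanism remeasures each direction at a rate inversely proportional to how often it has been queried, and a matrix differential equation extends this rule to overlapping queries. For Q3, a central limit theorem for adaptive queries shows that the same factor governs general distributions.

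### 1.1 Main Contributions

1. We give a mechanism whose average squared error over $k$ adaptive Gaussian queries is at most $\ln k+\ln\ln k+O(1)$, in every dimension.
2. We prove that every mechanism has worst-case average squared error at least $\ln k-3\ln\ln k-O(1)$. To our knowledge, no lower bound growing with $k$ was previously known for unrestricted mechanisms in this model.
3. For statistical queries on $n\ge \mathrm{poly}(k)$ samples, we show that the minimax average squared error is $\Theta(\ln k/n)$. The leading constant is sharp for unit-variance queries whose range may grow slowly with $k$.

All bounds are non-asymptotic. The upper bounds concern error averaged over queries, and we do not claim them for the worst single query.

### 1.2 Adaptive Gaussian Queries

The mechanism observes
$$Y=\theta+\xi,\qquad \xi\sim\mathcal N(0,I_d),$$
where $\theta\in\mathbb R^d$ is unknown to it. We write $|\cdot|$ for the Euclidean norm and $P_V$ for the orthogonal projection onto a subspace $V$.

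**Adaptive Query Problem.** For $t=1,\dots,k$:

1. The analyst chooses $u_t\in\mathbb R^d$ with $|u_t|\le1$, as a function of $a_1,\dots,a_{t-1}$ and its own random coins.
2. The mechanism returns $a_t\in\mathbb R$, as a function of $Y$, $u_1,\dots,u_t$ and its own random coins.

The minimax risk is
$$\mathfrak M(k):=\sup_d\ \inf_{\text{mechanism}}\ \sup_{\theta,\ \text{analyst}}\ \frac1k\sum_{t=1}^k\mathbb E\big(a_t-\langle u_t,\theta\rangle\big)^2 .$$
As usual in adaptive data analysis, the supremum is joint, so the analyst's strategy may depend on $\theta$. For non-adaptive queries the minimax risk is $1$, attained by $a_t=\langle u_t,Y\rangle$. Thus $\mathfrak M(k)$ is the multiplicative price of adaptivity.

### 1.3 Examples and Applications

**Example 1.1 (Regression contrasts).** In a Gaussian linear model with a full-rank fixed design and known noise level, the whitened least squares estimate has the form $\theta+\xi$. A query is a contrast of the coefficients, measured in units of its standard error.

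**Example 1.2 (Statistical queries).** The mechanism holds $n$ i.i.d. samples from an unknown distribution $P$. A query is a function $f_t$ with $|f_t|\le b$ and $\operatorname{Var}_P f_t\le1$, and its target is $\mu_t=\mathbb E_Pf_t$. Let $\mathfrak M_{\rm SQ}(n,k,b)$ be the minimax value of $\frac1k\sum_t\mathbb E(a_t-\mu_t)^2$, with the worst case taken over data domains. The standard model, with queries valued in $[-1,1]$, is the case $b=1$.

### 1.4 Related Works

**The Gaussian model.** Russo and Zou (2016) and Wang, Lei and Fienberg (2016) analyze Gaussian noise addition and obtain squared error of order $\sqrt k$ per query. The latter paper formulates the minimax question and proves a lower bound of the same order through an attack with one adaptive step. Such an attack can constrain only a restricted class of mechanisms, because splitting the data in two defeats it. We determine the value over all mechanisms for the averaged risk.

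**Statistical queries.** The problem was introduced by Dwork et al. (2015) and Hardt and Ullman (2014). Stability arguments give uniform accuracy $\alpha$ from $\widetilde O(\sqrt k/\alpha^2)$ samples (Bassily et al., 2016; Blanc, 2023). Nikolov and Tang (2026) replace $\sqrt k$ by a factorization norm of the query matrix. Fingerprinting attacks show that order $\sqrt k/\alpha$ samples are necessary (Steinke and Ullman, 2015; see also Lyu and Talwar, 2024). This is below the non-adaptive cost when $k\ll\alpha^{-2}$.

Gribelyuk et al. (2026) take up the question of whether $\widetilde O(\sqrt k/\alpha+1/\alpha^2)$ samples suffice. Any bound of that form makes the large-sample price of adaptivity at most polylogarithmic, so we do not claim that qualitative conclusion as new. It does not decide whether the price is bounded, or which power of the logarithm is correct. We identify the power and its constant.

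**Techniques.** Splitting a Gaussian observation with auxiliary noise is standard in selective inference (Rasines and Young, 2023; Leiner et al., 2025). Our upper bound combines it with a quadratic potential of the kind used for recursive least squares (Lai and Wei, 1982) and a matrix exponential potential (Tsuda et al., 2005). We prove positivity of the design using positive definite functions, following the method of Bhatia and Parthasarathy (2000). The lower bound uses the linear Blaschke–Petkantschin formula, together with an integration by parts in the spirit of Stein (1981) and the van Trees inequality (Gill and Levit, 1995).

### 1.5 Organization

Section 2 states the results, and Section 3 interprets them. Section 4 defines and analyzes the mechanism. Section 5 proves the lower bound, and Section 6 lists open questions. Appendix A treats statistical queries.

## 2 Summary of Results

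Throughout, $k\ge2$ and
$$h:=\lceil\ln k\rceil,\qquad L_k:=\ln k-3\ln h-8,\qquad U_k:=\ln k+\ln h+6 .$$

### 2.1 The Minimax Risk

**Theorem 2.1 (Price of adaptivity).** *For every $k\ge2$,*
$$L_k\le\mathfrak M(k)\le U_k .$$
*The upper bound is attained by answers $a_t=\langle u_t,Y\rangle+Z_t$, where $Z_t$ is a linear function of private Gaussian noise with coefficients determined by $u_1,\dots,u_t$. The lower bound holds in a dimension $d\le k$.*

*Proof sketch.* The mechanism splits $Y$ into a working estimate and an independent reserve. On each query it draws new measurements from the reserve and moves the working estimate toward them. A matrix $S$ records the information spent. We choose the measurements so that the squared error of the working estimate, weighted by $e^S$, pays for the error of each answer. The trace of $e^S$ grows linearly in time, so $S\preceq(1+o(1))\ln k\cdot I$.

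For the lower bound, the analyst queries a basis of a subspace and then passes to a random smaller subspace containing the vector of errors. Discarding a fraction $\epsilon$ of the dimensions after answers with mean squared error $M$ removes about $\epsilon/M$ of the posterior Fisher information per direction. This can be repeated about $(\ln k)/\epsilon$ times, and the information starts near $1$ and cannot become negative. The full proofs are in Sections 4 and 5. ∎

### 2.2 General Distributions

Let $\rho_b:=\mathbb P(|N|\le b)$ for a standard normal variable $N$.

**Theorem 2.2 (Statistical queries).** *There is a universal constant $C_0$ such that, for $b\ge1$ and $n\ge(C_0bk)^{42}$,*
$$\rho_b^2L_k-1\ \le\ n\,\mathfrak M_{\rm SQ}(n,k,b)\ \le\ U_k+1 .$$

For $b=1$ and large $k$, the risk is therefore $\Theta(\ln k/n)$. If also $b\ge\sqrt{2\ln h}$, then $\rho_b\ge1-1/h$, and the risk is $(\ln k\pm O(\ln\ln k))/n$. The mechanism does not need to know the covariances of the queries. We have not optimized the exponent $42$.

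## 3 Interpreting the Results

### 3.1 Repeated Queries

Suppose all queries are coordinate vectors. Once a coordinate has been asked $j$ times, our mechanism has spent a fraction of about $\ln(1+hj)/\ln k$ of the information on it. Its estimate is essentially a running average of independent measurements whose variances grow linearly.

This weighting would be inefficient for a fixed coordinate. Its advantage appears when the analyst selects a coordinate because its current error is large. That error is then averaged away at the same rate at which the analyst exploits it.

### 3.2 Correlated Noise Yields Provable Gains

The improvement over $\sqrt k$ is not a consequence of averaging the loss.

**Proposition 3.1.** *Let $k$ be even. For every $s\ge0$, adding independent $\mathcal N(0,s)$ noise to each $\langle u_t,Y\rangle$ has worst-case averaged risk at least $\sqrt k-1$.*

*Proof.* Take $d=k/2$, query each coordinate, and let $e$ be the vector of errors. Then query $e/|e|$ another $k/2$ times. Since $\mathbb E[\xi\mid e]=e/(1+s)$, we have $\mathbb E\langle e/|e|,\xi\rangle^2\ge k/(2(1+s))$. The averaged risk is at least $s+k/(4(1+s))\ge\sqrt k-1$. ∎

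## 4 Formal Results and Algorithm

### 4.1 The Design Equation

For a symmetric matrix $S$, define a linear map on symmetric matrices by
$$\mathcal L_S(A):=e^SA+Ae^S-\frac{d}{d\epsilon}e^{S+\epsilon A}\Big|_{\epsilon=0}.$$
On query $u$, the mechanism spends information at a rate proportional to $\mathcal L_S^{-1}(uu^\top)$. This describes a valid measurement only if the matrix is positive semidefinite.

**Lemma 4.1.** *The map $\mathcal L_S$ is invertible. For any vector $u$, the matrix $A=\mathcal L_S^{-1}(uu^\top)$ satisfies*
$$A\succeq0,\qquad \operatorname{tr}(e^SA)=|u|^2 .$$
*Any subspace containing $u$ and the range of $S$ also contains the range of $A$.*

*Proof.* Work in an orthonormal eigenbasis of $S$, with eigenvalues $s_i$. The derivative of the exponential is $\int_0^1e^{rS}Ae^{(1-r)S}dr$. With $y=(s_i-s_j)/2$, this gives
$$\mathcal L_S(A)_{ij}=e^{(s_i+s_j)/2}\Big(2\cosh y-\frac{\sinh y}{y}\Big)A_{ij},$$
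where ratios at $y=0$ are defined by continuity. The factor in parentheses is at least $\cosh y$, so $\mathcal L_S$ is invertible and
$$A_{ij}=(e^{-s_i/2}u_i)(e^{-s_j/2}u_j)\,\varphi\Big(\frac{s_i-s_j}{2}\Big),\qquad \varphi(y):=\frac1{2\cosh y-\sinh(y)/y}.\tag{1}$$
The trace identity follows from $\varphi(0)=1$. The range claim follows by choosing an eigenbasis adapted to the subspace.

By (1), $A\succeq0$ holds if $\varphi$ is a positive definite function. Put $\alpha_j=(j+\frac12)\pi$. The product formula for $\cosh$ and its logarithmic derivative give
$$\frac1{\cosh y}=\prod_{j\ge0}\frac{\alpha_j^2}{\alpha_j^2+y^2},\qquad \frac{\tanh y}{2y}=\sum_{j\ge0}\frac1{\alpha_j^2+y^2}.$$
Each function $1/(\alpha^2+y^2)$ is positive definite, being the Fourier transform of $e^{-\alpha|x|}/(2\alpha)$. Sums, products and pointwise limits preserve positive definiteness. Since $0<\tanh(y)/(2y)\le\frac12$, the expansion
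$$\varphi(y)=\frac1{2\cosh y}\sum_{p\ge0}\Big(\frac{\tanh y}{2y}\Big)^p$$
completes the proof. ∎

### 4.2 The Mechanism

The mechanism keeps a working estimate $X$, a reserve $R$ and the spent information $S$. Query $t$ is processed during the interval $[t-1,t]$ of an internal clock $\tau$.

**Algorithm 1 (Budgeted remeasurement).**

1. Set $c=\ln(1+hk)+2$. Privately draw $g\sim\mathcal N(0,I_d)$ and an independent standard Brownian motion $W$ in $\mathbb R^d$.
2. Initialize $S_0=0$, $X_0=Y+\sqrt{c-1}\,g$ and $R_0=Y-g/\sqrt{c-1}$.
3. On receiving $u_t$, solve on $[t-1,t]$ the equation
$$\dot S_\tau=A_\tau:=h\,\mathcal L_{S_\tau}^{-1}(u_tu_t^\top).$$
With $B_\tau:=(c-1)I-S_\tau$, evolve
$$dX_\tau=A_\tau(R_\tau-X_\tau)\,d\tau+(cA_\tau)^{1/2}dW_\tau,\qquad dR_\tau=-B_\tau^{-1}(cA_\tau)^{1/2}dW_\tau .$$
4. Return $a_t=\int_{t-1}^t\langle u_t,X_\tau\rangle\,d\tau$.

For fixed queries and coins, translating $Y$ translates both $X$ and $R$ by the same vector. Hence $a_t=\langle u_t,Y\rangle+Z_t$, with $Z_t$ as described in Theorem 2.1.

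Let $E_t:=\operatorname{span}(u_1,\dots,u_t)$, with $E_0=\{0\}$.

**Theorem 4.2 (Upper bound in Theorem 2.1).** *For every $d$, $\theta$ and analyst, Algorithm 1 is well defined and*
$$\sum_{t=1}^k\mathbb E\big(a_t-\langle u_t,\theta\rangle\big)^2\ \le\ c\,\mathbb E\Big[\sum_{t=1}^k|u_t|^2+\frac{\dim E_k}{h}\Big]\ \le\ kU_k .$$

### 4.3 Proof of Theorem 4.2

We first show that the reserve is never exhausted.

**Lemma 4.3.** *The equation for $S$ has a unique solution on $[0,k]$, and $0\preceq S_\tau\preceq\ln(1+hk)I$. In particular, $B_\tau\succeq I$. While query $t$ is processed, the ranges of $S_\tau$ and $A_\tau$ lie in $E_t$.*

*Proof.* The vector field is smooth, so there is a unique local solution. Lemma 4.1 gives $\dot S\succeq0$ and
$$\frac d{d\tau}\operatorname{tr}e^{S}=\operatorname{tr}(e^SA)=h|u_t|^2\le h .$$
Thus $e^{S}-I$ is positive semidefinite with trace at most $hk$. This proves the bound on $S$ and rules out blow-up. By Lemma 4.1, the vector field is tangent to the linear space of symmetric matrices with range in $E_t$, so the solution stays in that space. ∎

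Write $x_\tau=X_\tau-\theta$ and $D_\tau=R_\tau-\theta$. Let $\mathcal F_t$ be generated by the analyst's coins and $(X_\tau)_{\tau\le t}$. The query $u_t$ and the paths of $S,A,B$ on $[t-1,t]$ are $\mathcal F_{t-1}$-measurable. The next lemma says that drawing on the reserve is equivalent to collecting new data.

**Lemma 4.4.** *Given $\mathcal F_t$, we have $D_t\sim\mathcal N(0,cB_t^{-1})$. On $[t-1,t]$,*
$$dx_\tau=-A_\tau x_\tau\,d\tau+dM_\tau,\tag{2}$$
*where, given $\mathcal F_{t-1}$, the process $M$ is centered Gaussian with independent increments and covariance $c(S_\tau-S_{t-1})$.*

*Proof.* The vectors $x_0=\xi+\sqrt{c-1}\,g$ and $D_0=\xi-g/\sqrt{c-1}$ are independent, with covariances $cI$ and $cB_0^{-1}$. This proves the first claim for $t=0$.

Assume the first claim at $t-1$ and condition on $\mathcal F_{t-1}$. The increments of $W$ on $[t-1,t]$ are independent of $D_{t-1}$. Since $\frac d{d\tau}B^{-1}=B^{-1}AB^{-1}$, the process $D$ is centered Gaussian, with
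$$\mathbb E[D_\tau D_\sigma^\top]=cB_\sigma^{-1}\qquad(t-1\le\sigma\le\tau\le t).$$
Therefore $N_\tau:=B_\tau D_\tau$ satisfies $\mathbb E[N_\tau N_\sigma^\top]=cB_\tau$. Setting $M_\tau:=N_{t-1}-N_\tau$ and expanding, we get
$$\mathbb E[M_\tau M_\sigma^\top]=c(B_{t-1}-B_\sigma)=c(S_\sigma-S_{t-1}),\qquad \mathbb E[N_tM_\sigma^\top]=0 .$$
So $M$ has the stated law and is independent of $D_t$.

The product rule gives $dM=AD\,d\tau+(cA)^{1/2}dW$, which proves (2). By (2), the path of $X$ on $[t-1,t]$ is determined by $\mathcal F_{t-1}$ and $M$. Conditioning on this path leaves the law of $D_t$ unchanged, which completes the induction. ∎

*Proof of Theorem 4.2.* Let $\Lambda_\tau=e^{S_\tau}/h$. By the definition of $\mathcal L_S$ and Lemma 4.1,
$$\dot\Lambda=\Lambda A+A\Lambda-u_tu_t^\top,\qquad\operatorname{tr}(\Lambda A)=|u_t|^2 .$$
By (2), the matrix $\Gamma_\tau=\mathbb E[x_\tau x_\tau^\top\mid\mathcal F_{t-1}]$ satisfies $\dot\Gamma=-A\Gamma-\Gamma A+cA$. Consequently
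$$\frac d{d\tau}\operatorname{tr}(\Lambda\Gamma)=-u_t^\top\Gamma u_t+c|u_t|^2 .\tag{3}$$
Jensen's inequality gives $(a_t-\langle u_t,\theta\rangle)^2\le\int_{t-1}^t\langle u_t,x_\tau\rangle^2d\tau$. Integrating (3), taking expectations and summing over $t$ yields
$$\sum_t\mathbb E\big(a_t-\langle u_t,\theta\rangle\big)^2\le c\,\mathbb E\sum_t|u_t|^2+\mathbb E\Big[\frac{|x_0|^2}{h}-x_k^\top\Lambda_kx_k\Big].$$
We have $\Lambda_k\succeq I/h$, and $x_k-x_0\in E_k$ by Lemma 4.3. The last bracket is therefore at most $|P_{E_k}x_0|^2/h$.

To bound this term, let $v_t$ be the normalized component of $u_t$ orthogonal to $E_{t-1}$, with $v_t=0$ if that component vanishes. Condition on $W$ and the analyst's coins. By Lemma 4.3, the first $t-1$ answers depend on $(\xi,g)$ only through the numbers $\langle v_s,\xi\rangle$ and $\langle v_s,g\rangle$ for $s<t$. Hence $v_t$ is a function of these numbers.

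By induction on $t$, given these numbers, the projections of $\xi$ and $g$ onto $E_{t-1}^\perp$ are independent standard Gaussians on that space. Thus $\mathbb E\langle v_t,x_0\rangle^2=c\,\mathbb P(v_t\ne0)$, and
$$\mathbb E|P_{E_k}x_0|^2=c\,\mathbb E\dim E_k .$$
This proves the first inequality of the theorem. For the second, $c\le\ln k+\ln h+2.5$ and $c/h\le3.5$, so $c(1+1/h)\le U_k$. ∎

## 5 Lower Bounds for Arbitrary Mechanisms

**Theorem 5.1 (Lower bound in Theorem 2.1).** *There are a dimension $d\le k$ and an analyst with access to $\theta$ such that, under the prior $\theta\sim\mathcal N(0,hI_d)$, every mechanism satisfies*
$$\frac1k\sum_{t=1}^k\mathbb E\big(a_t-\langle u_t,\theta\rangle\big)^2\ge L_k .$$

### 5.1 The Nested-Subspace Analyst

Fix even integers $d=d_0>d_1>\dots>d_J=m\ge4$ and positive integers $N_0,\dots,N_{J-1}$. Write $r_j=d_j-d_{j+1}$ and $V_0=\mathbb R^d$. In stage $j=0,\dots,J-1$, the analyst proceeds as follows.

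1. It queries each vector in an orthonormal basis of $V_j$ exactly $N_j$ times. The basis is a fixed measurable function of $V_j$.
2. It averages the answers to each basis vector, obtaining $\bar a_j\in V_j$, and computes $e_j=\bar a_j-P_{V_j}\theta$.
3. It draws $V_{j+1}$ uniformly among the $d_{j+1}$-dimensional subspaces of $V_j$ that contain $e_j$.

The new subspace reveals information about $\theta$ to the mechanism. We account for this exactly.

**Lemma 5.2.** *Let $e$ have density $\pi$ on a $p$-dimensional Euclidean space. Given $e$, let $V$ be uniform among the $p'$-dimensional subspaces containing $e$, where $1\le p'<p$. Then, given $V$, the vector $e$ has density on $V$ proportional to $\pi(e)|e|^{p-p'}$.*

*Proof.* Let $v$ be a uniform unit vector and $V'$ a uniform $p'$-dimensional subspace containing it. For measurable $F\ge0$, polar coordinates give
$$\mathbb EF(e,V)=C\int_0^\infty s^{p-1}\,\mathbb E\big[\pi(sv)F(sv,V')\big]\,ds .$$
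By rotation invariance, we may instead draw $V'$ uniformly and then draw $v$ uniformly from its unit sphere. Polar coordinates within $V'$ turn the right side into
$$C'\,\mathbb E\int_{V'}\pi(z)|z|^{p-p'}F(z,V')\,dz .$$
The constants $C,C'$ depend only on the dimensions, so this identifies the conditional density. ∎

### 5.2 An Information Inequality

**Lemma 5.3.** *Under the prior $\mathcal N(0,hI_d)$, every mechanism satisfies*
$$\sum_{j<J}r_j\,\mathbb E\,|e_j|^{-2}\ \le\ \kappa:=\frac m{m-2}\Big(1+\frac1h\Big).$$

*Proof.* Let $\mathcal G_j$ be generated by $Y$, the mechanism's coins and $V_0,\dots,V_j$. Then $\bar a_j$ is $\mathcal G_j$-measurable. So is $P_{V_j^\perp}\theta$, because $e_i\in V_{i+1}$ forces $\theta$ and $\bar a_i$ to have the same projection onto $V_i\cap V_{i+1}^\perp$.

We claim that, given $\mathcal G_j$, the parameter has a density on the affine space $P_{V_j^\perp}\theta+V_j$, namely
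$$\pi_j(\vartheta)\ \propto\ \exp\Big(-\frac{|Y-\vartheta|^2}{2}-\frac{|\vartheta|^2}{2h}\Big)\prod_{i<j}\big|\bar a_i-P_{V_i}\vartheta\big|^{r_i}.\tag{4}$$
For $j=0$ this is Bayes' rule. If it holds at $j$, then $e_j$ has a conditional density on $V_j$, and in particular $e_j\ne0$ almost surely. Applying Lemma 5.2 conditionally on $\mathcal G_j$ gives (4) at $j+1$.

Now condition on $\mathcal G_J$, and let $\Delta$ be the Laplacian along $V_J$. Each $r_i$ is even, so $\pi_J$ is a polynomial times a Gaussian, and $\int\Delta\pi_J=0$.

Write $e_i(\vartheta)=\bar a_i-P_{V_i}\vartheta$. Since $V_J\subset V_i$, wherever $e_i\ne0$ we have
$$\Delta\ln|e_i|=\frac m{|e_i|^2}-\frac{2|P_{V_J}e_i|^2}{|e_i|^4}\ge\frac{m-2}{|e_i|^2}.$$
Hence, almost everywhere,
$$\Delta\pi_J=\pi_J\big(|\nabla\ln\pi_J|^2+\Delta\ln\pi_J\big)\ge\pi_J\Big(-m\Big(1+\frac1h\Big)+(m-2)\sum_{i<J}\frac{r_i}{|e_i|^2}\Big).$$
Integrating over the affine space and then averaging over $\mathcal G_J$ proves the lemma. ∎

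### 5.3 Proof of Theorem 5.1

We may assume that the risk is finite and that $L_k>0$. Then $h\ge9$ and $\ell:=\lfloor\log_2(k/h^3)\rfloor\ge1$.

**Choosing the dimensions.** Let $d_0>\dots>d_{J-1}$ list the numbers $2^pv$ with $1\le p\le\ell$ and $h<v\le2h$, and set $d_J=m=2h$. If $d_j=2^pv$, then $r_j=2^p$. We have $d_0\le k$ and
$$\kappa=\frac{h+1}{h-1},\qquad\sum_{j<J}d_j\le4h^22^\ell\le\frac{4k}h .$$
Moreover,
$$H:=\sum_{j<J}\frac{r_j}{d_j}=\ell\sum_{v=h+1}^{2h}\frac1v\ \ge\ \ell\ln\frac{2h+1}{h+1}\ \ge\ \Big(1-\frac1h\Big)\ell\ln2 .$$

**Choosing the repetitions.** Set
$$\gamma=\frac{k-\sum_{j<J}d_j}{H},\qquad N_j=\Big\lceil\frac{\gamma r_j}{d_j^2}\Big\rceil .$$
The attack uses $\sum_jN_jd_j\le\gamma H+\sum_jd_j=k$ queries. Any remaining queries are set to zero.

**Concluding the proof.** By convexity, the total squared error in stage $j$ is at least $N_j|e_j|^2$. Lemma 5.3 and Jensen's inequality give $\sum_jr_j/\mathbb E|e_j|^2\le\kappa$. By Cauchy–Schwarz,
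$$\sum_jN_j\,\mathbb E|e_j|^2\ \ge\ \frac1\kappa\Big(\sum_j\sqrt{N_jr_j}\Big)^2\ \ge\ \frac{\gamma H^2}\kappa .$$
Dividing by $k$, the averaged risk is at least
$$\Big(1-\frac4h\Big)\Big(1-\frac2h\Big)\Big(1-\frac1h\Big)\ell\ln2\ \ge\ \Big(1-\frac7h\Big)(\ln k-3\ln h-\ln2)\ \ge\ L_k .\qquad∎$$

The worst-case risk is at least the Bayes risk, so Theorems 4.2 and 5.1 prove Theorem 2.1.

## 6 Conclusion

For average squared error, $k$ adaptive queries cost a factor $(1+o(1))\ln k$, and correlated Gaussian noise attains this factor. Several questions remain.

- Theorem 5.1 also bounds the largest per-query risk, $\max_t\mathbb E(a_t-\langle u_t,\theta\rangle)^2$, from below. Is $O(\ln k)$ attainable under that stronger criterion?
- How small can $n$ be in Theorem 2.2, and what is the exact constant for queries valued in $[-1,1]$? Our bounds place it between $\rho_1^2\approx0.47$ and $1$.
- Algorithm 1 uses the horizon $k$. What is the optimal risk when $k$ is unknown?

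## Appendix A: Proof of Theorem 2.2

Put $q=n^{1/42}$, so that $q\ge C_0bk$. Set $\nu=1/q$ and $\eta=q^5/\sqrt n$. All constants in $O(\cdot)$ are universal, and $C_0$ is taken sufficiently large.

### A.1 The Mechanism

Reserve $k$ auxiliary blocks of $\lceil n/q^2\rceil$ samples each. The remaining main block has size $n'\ge n(1-1/q)$. On query $f_t$, proceed as follows.

1. From auxiliary block $t$, compute the empirical mean $\hat\mu_t$ of $f_t$ and the empirical covariances $\hat\Sigma_{st}=\hat\Sigma_{ts}$ of $(f_s,f_t)$ for $s\le t$.
2. Extend a symmetric matrix $K$ by setting $K_{st}=\hat\Sigma_{st}+\nu\mathbf 1\{s=t\}$. If the leading $t\times t$ block is not positive definite, or if $K_{tt}>1+2\nu$, use $K_{st}=\mathbf 1\{s=t\}$ for $s\le t$ instead.
3. Let $u_t\in\mathbb R^k$ be row $t$ of the lower triangular Cholesky factor of $K/(1+2\nu)$, so that $|u_t|\le1$. Let $Z_t$ be the noise of Algorithm 1 for the queries $u_1,\dots,u_t$.
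4. Let $\bar f_t$ be the mean of $f_t$ on the main block, and draw a fresh $\zeta_t\sim\mathcal N(0,1)$. Form
$$\tilde a_t=\bar f_t+\frac{\sqrt\nu\,\zeta_t+\sqrt{1+2\nu}\,Z_t}{\sqrt{n'}},$$
and return its projection $a_t$ onto $[\hat\mu_t-\eta,\hat\mu_t+\eta]$.

The main block and the variables $\zeta_t$ enter the interaction only through
$$z_t:=\sqrt{n'}(\bar f_t-\mu_t)+\sqrt\nu\,\zeta_t .$$
Define the *Gaussian experiment* by replacing $z_t$ with $\sqrt{1+2\nu}\,\langle u_t,\xi\rangle$, where $\xi\sim\mathcal N(0,I_k)$ is independent of all other randomness.

Let $\Sigma_{st}=\operatorname{Cov}_P(f_s,f_t)$, and let $\mathcal E$ be the event that $|\hat\mu_t-\mu_t|\le\eta$ and $|\hat\Sigma_{st}-\Sigma_{st}|\le\eta$ for all $s,t$. In either experiment, block $t$ is independent of $f_1,\dots,f_t$. Apply Hoeffding's inequality with tolerance $q^4/\sqrt n$ to the empirical means of $f_s$ and $f_sf_t$ on that block. Since $(1+2b)q^4\le q^5$, we obtain
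$$\mathbb P(\mathcal E^c)\le4k^2e^{-q^2/2}.\tag{5}$$
On $\mathcal E$, the fallback in step 2 is never used, and $K=\hat\Sigma+\nu I\succeq\nu I/2$.

### A.2 A Central Limit Theorem for Adaptive Queries

Let $\Omega$ collect the auxiliary blocks, the analyst's coins and the coins of Algorithm 1. The whole interaction is a function of $(\Omega,z)$.

**Lemma A.1.** *The laws of $(\Omega,z)$ in the real and Gaussian experiments are within total variation distance $O(q^{-11})$.*

*Proof.* Condition on $\Omega$, which has the same law in both experiments. Then $f_t$ and row $t$ of $K$ are functions of $z_1,\dots,z_{t-1}$. Fix a point $z\in\mathbb R^k$. This fixes $K$ and the centered vector of functions $F=(f_t-\mu_t)_{t\le k}$.

Multiplying the successive conditional densities shows that the density $\tilde p(z)$ in the Gaussian experiment is the $\mathcal N(0,K)$ density at $z$. In the real experiment, do the same conditionally on the main block $x_1,\dots,x_{n'}$, and then average over that block. The resulting density $p(z)$ is the density at $z$ of the non-adaptive vector
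$$\frac1{\sqrt{n'}}\sum_{i=1}^{n'}F(x_i)+\sqrt\nu\,\zeta .$$

For $w\in\mathbb C^k$, define
$$\psi(w)=e^{-w^\top\hat\Sigma w/2}\Big(\mathbb E_P\,e^{w^\top F/\sqrt{n'}}\Big)^{n'} .$$
Suppose that $\mathcal E$ holds and $z^\top K^{-1}z\le q^2$. Then $\beta:=K^{-1}z$ satisfies $|\beta|^2\le2q^3\le q^4$. Fourier inversion after exponential tilting by $\beta$ gives, with $w=\beta+\mathrm i\omega$,
$$p(z)=(2\pi)^{-k}\int_{\mathbb R^k}e^{-w^\top z+w^\top Kw/2}\,\psi(w)\,d\omega .$$
The exponent equals $-\frac12z^\top K^{-1}z-\frac12\omega^\top K\omega$. Therefore
$$\frac{p(z)}{\tilde p(z)}=\mathbb E_{\omega\sim\mathcal N(0,K^{-1})}\,\psi(\beta+\mathrm i\omega).\tag{6}$$

**Low frequencies.** If $|\omega|\le q^2$, then $\|w\|_1\le2\sqrt k\,q^2$ and $|w^\top F|\le q^3$. A Taylor expansion gives
$$\Big(\mathbb E_P\,e^{w^\top F/\sqrt{n'}}\Big)^{n'}=\exp\Big(\tfrac12w^\top\Sigma w+O(q^9/\sqrt n)\Big).$$
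Also $|w^\top(\Sigma-\hat\Sigma)w|\le\eta\|w\|_1^2\le q^{10}/\sqrt n$. Since $\sqrt n=q^{21}$, we get $\psi(w)=1+O(q^{-11})$.

**High frequencies.** For every $\omega$,
$$|\psi(\beta+\mathrm i\omega)|\le e^{\omega^\top\hat\Sigma\omega/2}\,\psi(\beta)\le2e^{\omega^\top\hat\Sigma\omega/2}.$$
The region $|\omega|>q^2$ therefore contributes to (6), in absolute value, at most
$$2\det(K/\nu)^{1/2}\,\mathbb P(\chi_k^2>q^3)\le2(4q)^{k/2}e^{-q^3/4}=O(q^{-11}).$$
Here we used Hadamard's inequality and $\mathbb P(\chi_k^2>x)\le2^{k/2}e^{-x/4}$. The probability of this region under $\mathcal N(0,K^{-1})$ is at most $\mathbb P(\chi_k^2>q^3/2)=O(q^{-11})$.

**Conclusion.** We have shown that $p/\tilde p=1+O(q^{-11})$ on $\mathcal E\cap\{z^\top K^{-1}z\le q^2\}$. In the Gaussian experiment, $z^\top K^{-1}z=|\xi|^2$. By (5) and the chi-squared tail bound, this event has probability $1-O(q^{-11})$ there. The total variation distance is the expectation of $(1-p/\tilde p)_+$ in that experiment, which proves the lemma. ∎

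### A.3 The Upper Bound

In the Gaussian experiment,
$$\frac{\sqrt{n'}\,(\tilde a_t-\mu_t)}{\sqrt{1+2\nu}}=\langle u_t,\xi\rangle+Z_t .$$
These are the answers of Algorithm 1 at $\theta=0$, against an analyst that simulates the original analyst, the auxiliary blocks and the projections. Theorem 4.2 therefore applies.

Consider the loss
$$\mathbf 1_{\mathcal E}\cdot\frac nk\sum_t(a_t-\mu_t)^2 .$$
On $\mathcal E$, each projection interval contains $\mu_t$, so projecting cannot increase the error. The expected loss in the Gaussian experiment is thus at most $(n/n')(1+2\nu)U_k=U_k+O(U_k/q)$.

The loss never exceeds $4n\eta^2=4q^{10}$. By Lemma A.1, its expectation changes by $O(1/q)$ in the real experiment. By (5), the event $\mathcal E^c$ contributes at most $n(2b+\eta)^2\,\mathbb P(\mathcal E^c)=O(1/q)$ to the scaled risk. Since $U_k/q=O(1/C_0)$, the total is at most $U_k+1$.

### A.4 The Lower Bound

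Assume $L_k>0$, since otherwise there is nothing to prove. Fix a mechanism for statistical queries on $\mathbb R^d$, with $d$ as in Theorem 5.1, and let $\mathcal R$ be its worst-case risk. We convert it into a mechanism for Gaussian queries.

Given $Y$, draw independent $g_1,\dots,g_n\sim\mathcal N(0,I_d)$ with average $\bar g$. The points $Y/\sqrt n+g_i-\bar g$ are i.i.d. $\mathcal N(\theta/\sqrt n,I_d)$. On query $u_t$, submit the function $x\mapsto\langle u_t,x\rangle$ clipped to $[-b,b]$, which has variance at most $1$. If the response is $a_t$, return $\sqrt n\,a_t/\rho_b$.

The analyst of Theorem 5.1 uses only unit vectors and zero. For such a query, $\mu_t=G(\langle u_t,\theta\rangle/\sqrt n)$, where $G(s)$ is the mean of a clipped $\mathcal N(s,1)$ variable. We have $G(0)=0$, $G'(0)=\rho_b$ and $|G''|\le1$, so
$$\big|\sqrt n\,\mu_t-\rho_b\langle u_t,\theta\rangle\big|\le\frac{|\theta|^2}{2\sqrt n}.$$
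Under the prior, $\mathbb E|\theta|^4\le3h^2k^2$. Apply Theorem 5.1 and the triangle inequality in $L^2$, taken over the interaction and a uniformly random index $t$. This gives
$$\rho_b\sqrt{L_k}\le\sqrt{n\mathcal R}+\frac{hk}{\sqrt n}.$$
Hence $n\mathcal R\ge\rho_b^2L_k-2hk\sqrt{L_k/n}\ge\rho_b^2L_k-1$. ∎
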